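# Limits to estimating the discontinuous leverage effect: The minimax exponent for every jump activity below two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discontinuous leverage effect is the sum of the products of simultaneous jumps in a log price and its squared volatility. We determine the best polynomial rate at which it can be estimated from $n$ prices observed with independent Gaussian noise. Over Itô semimartingales with bounded, predictable characteristics and known jump activity bound $r<2$, the minimax rate is $n^{-\rho(r)+o(1)}$, where

$$\rho(r)=\min\Big\{\frac18,\ \frac{2-r}{8},\ \frac{2-r}{7r},\ \frac{(2-r)^2}{4r}\Big\}.$$

There are phase transitions at $r=1$, $8/7$ and $10/7$. The last two regimes come from a filtering construction in which price jumps are large enough to be detected, but their coincidence with volatility jumps is hidden. For $1<r<3/2$, estimators that use only $n^{o(1)}$ fixed local linear statistics per interval of length $n^{-1/2}$ miss the optimal rate by a power of $n$. We attain the exponent by estimating volatility at higher frequencies around smaller price jumps.

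*Keywords:* Cojumps, filtering, high-frequency data, infinite activity, market microstructure, minimax lower bound

## 1 Introduction

Asset prices and their volatility often jump together. For a log price $X$ with volatility $\sigma$, the covariation

$$D=[X,\sigma^2]^d_1=\sum_{s\le1}\Delta X_s\,\Delta\sigma_s^2$$

measures the part of the leverage effect that is due to these events. Jacod and Todorov (2010) develop tests for such cojumps. Aït-Sahalia et al. (2017) call $D$ the discontinuous leverage effect (DLE) and estimate it from prices without noise. Bibinger, Neely and Winkelmann (2017), henceforth BNW, allow for market microstructure noise and prove central limit theorems at rates arbitrarily close to $n^{1/8}$. Their theorems involve finitely many price jumps: either the jump activity is finite, or jumps below a fixed size are removed from the target. BNW leave open what is possible when infinitely many jumps contribute.

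Lower bounds are available for neighboring problems. Hoffmann (2002) treats the parameters of a latent volatility, and Munk and Schmidt-Hieber (2010) treat the volatility function under noise. Jacod and Reiß (2014) show that small jumps of activity $r>1$ can imitate Brownian variance, which slows the estimation of integrated volatility. The closest result is due to Liu (2026). For continuous volatility and observations without noise, Liu finds the minimax rate $n^{-1/4}\vee n^{-(2-r)/4}$ for the continuous leverage effect. Noise usually replaces $n$ by $\sqrt n$, so one might expect the rate $n^{-1/8}\vee n^{-(2-r)/8}$ for the DLE.

We show that this guess has the right exponent only for $r\le8/7$. For a version of the BNW model with bounded characteristics and i.i.d. Gaussian noise, the minimax exponent is as follows.

| Jump activity | $0\le r\le1$ | $1\le r\le\frac87$ | $\frac87\le r\le\frac{10}7$ | $\frac{10}7\le r<2$ |
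|---|---|---|---|---|
| $\rho(r)$ | $\frac18$ | $\frac{2-r}8$ | $\frac{2-r}{7r}$ | $\frac{(2-r)^2}{4r}$ |

At $r=3/2$, for instance, it equals $1/24$ rather than $1/16$.

The main new ingredient is a martingale that jumps together with the volatility, yet is exactly independent of a detailed record of volatility measurements. Its jumps tend to occur when the volatility is lower than the record suggests. The accompanying volatility jump removes the discrepancy. The construction is related in spirit to the output theorem of Burke (1956) and to the mimicking of marginal laws in Gyöngy (1986). For the fourth regime, we combine it with the idea of hiding variance in small jumps, which is due to Jacod and Reiß (2014) and is used with time-varying intensities by Liu (2026).

Two further results show how far the approach of BNW can be taken. First, for $r>0$, every estimator fails to beat the exponent $\rho(r)$ in some fixed model. Rates close to $n^{1/8}$ therefore cannot extend to any $r>1$, even in a limit theorem that claims no uniformity. Second, for $1<r<3/2$, spectral statistics with the customary bin width and cut-off do not contain enough information to attain $\rho(r)$.

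Section 2 specifies the model. Section 3 presents the construction, the lower bounds and a matching estimator. Section 4 concludes, and all proofs are in the Appendix.

## 2 Statistical model and assumptions

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, the log price is

$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int H(s,z)\,(\mu-\nu)(ds,dz),\qquad t\in[0,1].$$

Here $W$ is a Brownian motion, $\mu$ is a Poisson random measure with compensator $\nu=ds\otimes\lambda(dz)$, and $H$ is predictable. We write $c=\sigma^2$ and fix $A\ge1$ and $r\in[0,2)$.

**Assumption 1.** We have $|b|\le A$ and $A^{-1}\le c\le A$. Moreover, $c_t=c_0+\int_0^t\tilde b_s\,ds+\tilde M_t$, where $|\tilde b|\le A$ and $\tilde M$ is a square integrable martingale with $d\langle\tilde M\rangle_t\le A\,dt$.

**Assumption 2.** There is a deterministic function $\gamma$ with $|H(s,z)|\le\gamma(z)\le A$ and $\int\gamma^r\,d\lambda\le A$, where $0^0=0$.

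We denote this class of models by $\mathcal P(r,A)$. Its members satisfy Assumptions 1 and 2 of BNW. As in that paper, no smoothness in time is required of $H$. The data are

$$Y_i=X_{i/n}+\epsilon_i,\qquad i=0,\dots,n.$$

**Assumption 3.** The $\epsilon_i$ are i.i.d. $N(0,\eta^2)$ with fixed $\eta>0$, and are independent of $\mathcal F$.

**Remark 1.** The lower bounds hold even if $\eta$ is known. The upper bound does not use normality. It holds for any centered i.i.d. noise that is independent of $\mathcal F$ and has finite moments of all orders.

## 3 Optimal rates for the discontinuous leverage effect

### 3.1 Hidden cojumps

Fix $r\in[1,2)$ and integers $L\ge2$ and $d\ge1$. Take Brownian motions $B,B',W',W''$ and Poisson processes $N,N'$ of rate $L$, all independent. Each Poisson point carries an independent uniform mark. Set

$$w=L^{-1/r},\qquad v=\tfrac14L^{-1/2},\qquad Z_t=B_t+v(N_t-Lt),\qquad g=2+d^{-1/2}\tanh .$$

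Divide $(0,1]$ into $L$ equal *blocks*, and into $L^2$ equal *cells* with endpoints $t_k=k/L^2$. For each cell, choose an orthonormal family $(\varphi_{k,j})_j$ in $L^2(t_{k-1},t_k]$ with at most $d$ members. It may be empty. At time $t_k$ we record the variables

$$S_{k,j}=\sqrt{g(Z_{t_k})}\int\varphi_{k,j}\,dW'.$$

If a block ends at $t_k$, we also record $Z_{t_k}$. Let $S^k$ be the record up to time $t_k$ and $S$ the complete record.

For $t\in(t_k,t_{k+1}]$, let $\pi_t$ be the conditional density of $Z_t$ given $S^k$. It is a Gaussian convolution, hence smooth and positive. Put $m_t(z)=\min_{0\le x\le v}\pi_t(z+x)$ and

$$\theta_t(z)=\frac{m_t(z)}{\pi_t(z)},\qquad \bar\theta_t(z)=\frac{m_t(z-v)}{\pi_t(z)},\qquad \varpi_t(z)=-\frac{Lw}{\pi_t(z)}\int_0^vm_t(z-x)\,dx.\tag{1}$$

These functions are predictable, with $\theta_t,\bar\theta_t\in[0,1]$ and $|\varpi_t|\le Lwv\le1/4$.

Using the marks, keep a point $t$ of $N$ with probability $\theta_t(Z_{t-})$, and a point $t$ of $N'$ with probability $1-\bar\theta_t(Z_{t-})$. Let $J$ count the points that are kept. With all coefficients evaluated at $Z_{s-}$, define

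$$M^1_t=\int_0^t\varpi_s\,dB_s+\int_0^t\sqrt{1-\varpi_s^2}\,dB'_s+w\Big(J_t-L\int_0^t(1+\theta_s-\bar\theta_s)\,ds\Big).$$

We compare this martingale with $M^0_t=B'_t+w(N'_t-Lt)$. For $\iota\in\{0,1\}$, let $\mathbb P_\iota$ be the model

$$X_t=M^\iota_t+W''_t+\int_0^t\sqrt{g(Z_s)}\,dW'_s,\qquad c_t=2+g(Z_t).\tag{2}$$

**Proposition 3.1.** *The process $M^1$ has the same law as $M^0$ and is independent of $S$. There are absolute constants $A_0$ and $\kappa>0$ such that both models (2) belong to $\mathcal P(r,A_0)$ and*

$$\mathbb P_0(D=0)=1,\qquad \mathbb P_1\big(D\ge\kappa\,d^{-1/2}L^{-(2-r)/(2r)}\big)\ge 1/256 .$$

To read (1), consider the conditional law of $Z$ just after a price jump. Cojumps contribute $m_t(\cdot-v)$, and the other price jumps contribute $\pi_t-m_t(\cdot-v)$. The sum is $\pi_t$, so a price jump leaves the filter unchanged. The compensating drift would still reveal something about $Z$, and the correlation $\varpi$ cancels exactly this information.

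### 3.2 Lower bounds

**Proposition 3.2.** *Let Assumption 3 hold. There is an absolute constant $A_0$ such that, for all $A\ge A_0$, $r\in[0,2)$ and $\beta>\rho(r)$,*

$$\liminf_{n\to\infty}\ \inf_{\hat D_n}\ \sup_{\mathcal P(r,A)}\ \mathbb P\big(|\hat D_n-D|\ge n^{-\beta}\big)>0,\tag{3}$$

*where the infimum is over all estimators based on $Y_0,\dots,Y_n$.*

The denominator $7$ arises as follows. With constant $\varphi_{k,j}$, the record accounts for the price increments over the cells. Fluctuations inside the cells are masked by noise and add information of order at most $n^2L^{-7}$. We can therefore take $L$ as small as $n^{2/7}$.

A procedure that ignores fine scales allows a smaller $L$. Consider linear statistics $\sum_if_i(Y_i-Y_{i-1})$ with deterministic weights. Call the union of the intervals $((i-1)/n,i/n]$ with $f_i\ne0$ the support of the statistic.

**Proposition 3.3.** *Let Assumption 3 hold, $A\ge A_0$ and $r\in[1,2)$. For each $n$, fix a finite family of such statistics, and suppose that every interval of length $n^{-1/2}$ meets at most $d_n\ge1$ of their supports. For estimators that are functions of this family, (3) holds with $n^{-\beta}$ replaced by*

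$$\kappa\,d_n^{-1/2}\,n^{-(2-r)/(8r)}$$

*for some constant $\kappa>0$.*

We have $(2-r)/(8r)<\rho(r)$ for $1<r<3/2$. Proposition 3.3 applies, with $d_n=O(\log n)$, to the spectral statistics of Bibinger and Winkelmann (2016), which use bins of width of order $n^{-1/2}\log n$ and a cut-off $O(\log n)$. The shifted bins of BNW may be included. Their noise variance estimate and their data-dependent refinement of jump times are not covered by this proposition, although Proposition 3.2 does cover them.

The models behind (3) depend on $n$, whereas central limit theorems concern one model at a time. The next result closes this gap.

**Corollary 3.4.** *Let Assumption 3 hold, $r\in(0,2)$ and $\beta>\rho(r)$. There is a constant $A_1(r)$ with the following property. For every sequence of estimators $\hat D_n$, some fixed model in $\mathcal P(r,A_1(r))$ makes the sequence $n^\beta(\hat D_n-D)$ fail to be tight.*

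### 3.3 An estimator that attains the exponent

For $r<1$ we have $\mathcal P(r,A)\subset\mathcal P(1,A^2)$ and $\rho(r)=\rho(1)$, so we use the estimator for $r=1$. Now let $r\in[1,2)$ and fix a small $\delta>0$. The ingredients are pre-averaging (Jacod et al., 2009), truncation (Mancini, 2009) and a split of the sample into three parts.

For an interval $I$ and $p\in\{0,1,2\}$, let $\bar Y^p(I)$ be the mean of the $Y_i$ with $i/n\in I$ and $i\equiv p \pmod 3$. Subsample $0$ serves to find price jumps. Set $h=1/\lceil\sqrt n\rceil$ and $u=\sqrt h$. On the bins $I_k=((k-1)h,kh]$, define

$$U_k=\bar Y^0(I_{k+1})-\bar Y^0(I_k),\qquad \chi_k=\mathbb 1\{|U_{k-1}+U_k|\le2n^\delta u\}.$$

We sort jumps into *levels* $y=2^jy_*$, $j\ge0$, where

$$y_*=n^{-2\rho(r)/(2-r)}=\max\{n^{-1/4},\,n^{-2/(7r)},\,n^{-(2-r)/(2r)}\}.\tag{4}$$

At level $y$, we divide each bin into cells of length $\tau_y$ and use windows of length $\ell_y$, where

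$$\tau_y=h/\lceil y^{-r/4}\rceil,\qquad \ell_y=h\lceil\sqrt{\tau_y}/h\rceil .$$

For a cell $I$ and $p=1,2$, let $V^p(I)$ be $\bar Y^p$ on the right half of $I$ minus $\bar Y^p$ on the left half. Its signal part is $\int\psi_I^p\,dX$ for a known weight $0\le\psi_I^p\le1$ supported in $I$. The constants $\kappa_I=|I|^{-1}\int\psi_I^1\psi_I^2$ tend to $1/3$ uniformly.

Let $\Lambda^+_{k,y}$ be the $\ell_y/h$ consecutive bin indices starting at $k+3$, and $\Lambda^-_{k,y}$ those ending at $k-2$. Define

$$\hat c^\pm_{k,y}=\frac1{\ell_y}\sum_{j\in\Lambda^\pm_{k,y}}\chi_j\sum_{\text{cells }I\subset I_j}\frac{V^1(I)V^2(I)}{\kappa_I},$$

$$\hat D_n=\sum_y\sum_kU_k\,\mathbb 1\{n^\delta y<|U_k|\le2n^\delta y\}\,\big(\hat c^+_{k,y}-\hat c^-_{k,y}\big),\tag{5}$$

where $k$ is restricted to $n^{-1/5}\le kh\le1-n^{-1/5}$.

**Proposition 3.5.** *Let Assumption 3 hold, $A\ge1$, $r\in[0,2)$ and $\beta<\rho(r)$. For sufficiently small $\delta>0$, the estimator (5) satisfies*

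$$\sup_{\mathcal P(r,A)}\mathbb P\big(|\hat D_n-D|\ge n^{-\beta}\big)\to0 .$$

*Together with Proposition 3.2, this shows that $\rho(r)$ is the minimax exponent when $A\ge A_0$.*

**Remark 2.** For small $y$, each $\hat c^\pm_{k,y}$ is a poor estimate of spot volatility, since noise dominates its error. But noise is independent of the price, so its effect averages out over the many small jumps. Errors driven by the efficient price need not average out, as Proposition 3.1 shows. The cell length $\tau_y$, which can be of order $n^{-4/7}$, balances these two kinds of error.

## 4 Conclusion

Under bounded characteristics and independent Gaussian noise, the DLE can be estimated with exponent $1/8$ exactly when $r\le1$. Beyond that point the exponent passes through three more regimes. For $r>8/7$, the estimator that attains it discards price jumps that exceed the detection scale $n^{-1/4}$ by a power of $n$.

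Our results identify exponents only. They do not give logarithmic factors, limit distributions or adaptation to an unknown $r$. The last two regimes use jump intensities that react quickly to the latent volatility, as the assumptions of BNW permit. Faster rates may be possible if these intensities are required to be smooth in time.

## Appendix: Proofs

Unless stated otherwise, $C$ and $\kappa$ denote positive constants that do not depend on $n$, $L$ or $d$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $\mathrm{KL}$ for the Kullback–Leibler divergence.

### A.1 Proof of Proposition 3.1

The price jumps have size $w$ and are selected from Poisson points of total rate $2L$, with $2Lw^r=2$. Since $Lv^2\le1$, Itô's formula gives Assumption 1. Under $\mathbb P_0$ there are no cojumps.

**Independence.** Let $\xi$ be a real deterministic step function, and put

$$\Psi(x)=-x^2/2+L(e^{ixw}-1-ixw),\qquad \mathcal E_t=\exp\Big(i\int_0^t\xi\,dM^1-\int_0^t\Psi(\xi_s)\,ds\Big).$$

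The process $\mathcal E$ is bounded. Let $\mathcal L$ be the generator of $Z$. By Itô's formula, the drift of $\mathcal E_tf(Z_t)$ is $\mathcal E_t(\mathcal Lf+G_tf)(Z_t)$, where

$$G_tf=i\xi_t\big[\varpi_tf'-Lw(\theta_t-\bar\theta_t)f\big]+L(e^{i\xi_tw}-1)\big[\theta_tf(\cdot+v)-\bar\theta_tf\big].$$

Both brackets integrate to zero against $\pi_t$. For the second, this is a change of variables. For the first, (1) gives

$$\int\pi_t\varpi_tf'=-Lw\int m_t(z)\big(f(z+v)-f(z)\big)dz=Lw\int\pi_t(\theta_t-\bar\theta_t)f .$$

For $t\in[t_k,t_{k+1}]$, define

$$\Delta_k(t)=\sup_{|f|\le1}\big|\mathbb E[(\mathcal E_t-1)f(Z_t,S^k)]\big|.$$

This is a total variation norm, so continuous and measurable $f$ give the same supremum. Suppose that $\Delta_k(t_k)=0$, which is true for $k=0$.

For continuous $f$, put $f_s(z,y)=\mathbb Ef(z+Z_{t-s},y)$. Then $(\partial_s+\mathcal L)f_s=0$ and $|\partial_zf_s|\le(t-s)^{-1/2}$ for $s<t$. Apply Itô's formula to $\mathcal E_sf_s(Z_s,S^k)$ and use $\mathbb E[G_sf_s(Z_s,S^k)]=0$. This yields

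$$\mathbb E[(\mathcal E_t-1)f(Z_t,S^k)]=\int_{t_k}^t\mathbb E\big[(\mathcal E_s-1)\,G_sf_s(Z_s,S^k)\big]ds .$$

The coefficients of $G_s$ are bounded functions of $(Z_s,S^k)$. Hence

$$\Delta_k(t)\le C_{L,\xi}\int_{t_k}^t(t-s)^{-1/2}\Delta_k(s)\,ds .$$

Since $\Delta_k$ is bounded, iteration gives $\Delta_k\equiv0$.

The entries recorded at $t_{k+1}$ are functions of $Z_{t_{k+1}}$ and of the increments of $W'$ on $(t_k,t_{k+1}]$. These increments are independent of $(\mathcal E_{t_{k+1}},Z_{t_{k+1}},S^k)$. Integrating them out shows that $\Delta_{k+1}(t_{k+1})=0$. By induction,

$$\mathbb E\Big[\exp\Big(i\int_0^1\xi\,dM^1\Big)\Bigm|S\Big]=\exp\Big(\int_0^1\Psi(\xi_s)\,ds\Big)$$

for every $\xi$. This proves the first assertion.

**Size of $D$.** Let $t\in(t_k,t_{k+1}]$ lie in the second half of a block that starts at $t^\circ$. Condition on $N$, on $B$ and the record up to $t^\circ$, and on the Brownian bridge of $B$ over $[t^\circ,t]$. Then $Z_t$ is normal with variance at least $1/(2L)$. For $s\in[t^\circ,t]$, the value $Z_s$ is an affine function of $Z_t$ with slope in $[0,1]$.

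Let $q(z,y)$ be the conditional joint density of $Z_t$ and the entries recorded in $(t^\circ,t_k]$. There are at most $Ld$ such entries. Given $Z_t=z$, they are independent normals, each with Fisher information about $z$ at most $\frac12\sup(g'/g)^2\le1/(2d)$. Thus

$$\iint|\partial_zq|\le\Big(\iint\frac{(\partial_zq)^2}{q}\Big)^{1/2}\le\sqrt{2L+L/2}\le\sqrt{3L}.$$

Averaging over the conditioning variables, with the record up to $t^\circ$ held fixed, gives $\mathbb E\int|\pi_t'|\le\sqrt{3L}$. Since $m_t(z)\ge\pi_t(z)-\int_0^v|\pi_t'(z+x)|\,dx$, we obtain

$$\mathbb E\int m_t\ge1-v\sqrt{3L}\ge1/2 .$$

The number $K$ of cojumps therefore satisfies $\mathbb EK=L\int_0^1\mathbb E\int m_t\,dt\ge L/4$. Also $\mathbb EK^2\le\mathbb EN_1^2\le2L^2$. The Paley–Zygmund inequality gives $\mathbb P(K\ge L/8)\ge1/128$, and Doob's inequality gives $\mathbb P(\sup|Z|>23)\le2/23^2<1/256$. On $\{K\ge L/8,\ \sup|Z|\le23\}$ we have $D\ge\frac18Lwv\min_{|z|\le23}g'(z)$, which is the claimed bound. ∎

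### A.2 Proof of Propositions 3.2 and 3.3

We first prove three lemmas.

**Lemma A.1.** *Let two sequences of models satisfy $\mathbb P_0(|D|\ge s_n)\to0$ and $\liminf\mathbb P_1(D\ge3s_n)>0$. Suppose that, for the laws of the data, either the total variation distance tends to zero or $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$ is bounded. Then there is $p>0$ such that, for large $n$, every possibly randomized estimator satisfies $\max_\iota\mathbb P_\iota(|\hat D-D|\ge s_n)\ge p$.*

*Proof.* Otherwise both error probabilities tend to zero along a subsequence. The event $E=\{\hat D\ge2s_n\}$ then satisfies $\mathbb P_0(E)\to0$. It follows that $\mathbb P_1(E)\to0$, using in the second case that $\mathbb P_1(E)\log(1/\mathbb P_0(E))\le\mathrm{KL}+\log2$. This is incompatible with a vanishing error probability under $\mathbb P_1$. ∎

Next consider the models (2) and a finite vector $O=\int f\,dX+\epsilon^O$. Here $f=(f_\alpha)$ consists of bounded deterministic functions, and $\epsilon^O$ is linear in the noise, with covariance $\Sigma_\epsilon$. Define $Ta=\sum_\alpha a_\alpha f_\alpha\in L^2[0,1]$. After deleting redundant coordinates, we may assume that $\Sigma_\epsilon+T^*T$ is invertible.

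Let $P$ be the orthogonal projection onto the span of all $\varphi_{k,j}$, and let $\Pi=\mathrm{Id}-P$. Write $s=\sqrt{g(Z)}$. Let $s_0$ be its value at the start of the current block, and $s_1$ its value at the end of the current cell. We identify functions with multiplication operators and set

$$e=s^2-s_0^2,\qquad \Sigma_0=\Sigma_\epsilon+T^*T+T^*s_0\Pi s_0T,\qquad T_0=T\Sigma_0^{-1/2}.$$

Note that $\|T_0\|\le1$.

**Lemma A.2.** $\ \mathrm{KL}(\mathbb P_1^O\|\mathbb P_0^O)\le C+C\,\mathbb E\|T_0^*\Pi e\Pi T_0\|_{HS}^2$.

*Proof.* Write $O=\int f\,dM^\iota+O'$. The vector $O'$ is the same in both models and is independent of $M^0$. Given $(Z,S)$, it is also independent of $M^1$. With $\mathcal I$ denoting mutual information, Proposition 3.1 and data processing give

$$\mathrm{KL}(\mathbb P_1^O\|\mathbb P_0^O)\le\mathcal I(M^1;O',S)=\mathcal I(M^1;O'\mid S)\le\mathcal I(Z;O'\mid S).$$

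Put $\omega=\sum_{k,j}\varphi_{k,j}\int\varphi_{k,j}\,dW'$. Given $(Z,S)$, the law of $O'$ is $N(T^*s\omega,\Sigma)$, where

$$\Sigma=\Sigma_\epsilon+T^*T+T^*s\Pi sT\succeq\Sigma_0/4 .$$

The law $N(T^*s_1\omega,\Sigma_0)$ depends on $S$ alone. Hence $\mathcal I(Z;O'\mid S)$ is at most the expected divergence between these two normal laws, which is bounded by

$$\tfrac12\mathbb E\|(s-s_1)\omega\|_{L^2}^2+C\,\mathbb E\|T_0^*(s\Pi s-s_0\Pi s_0)T_0\|_{HS}^2 .$$

Let $o_k$ be the supremum of $|s-s_1|$ on cell $k$. Doob's inequality gives $\mathbb Eo_k^2\le C/(dL^2)$. Since $\omega$ and $Z$ are independent, the first term is at most $d\sum_k\mathbb Eo_k^2\le C$.

Both $s_0$ and $s_1$ commute with $P$. Therefore $s_0\Pi s_0=\Pi s_0^2\Pi$, and

$$\|\Pi s-s\Pi\|_{HS}^2\le4\|(s-s_1)P\|_{HS}^2\le4d\sum_ko_k^2 .$$

Because $s\Pi s=(\Pi s)^*(\Pi s)$ and $\Pi s^2\Pi=(s\Pi)^*(s\Pi)$, it follows that $\mathbb E\|s\Pi s-\Pi s^2\Pi\|_{HS}^2\le C$. This proves the lemma. ∎

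For the third lemma, let $d=1$, and let $f$ be measurable on $\mathbb R^{n+1}$ with $|f|\le1$. For deterministic càdlàg paths $\mathsf x,\mathsf z$, define

$$F_0(\mathsf x)=\mathbb Ef\big((\mathsf x_{i/n}+W''_{i/n}+\epsilon_i)_i\big),\qquad F(\mathsf x,\mathsf z)=\mathbb EF_0\Big(\mathsf x+\int_0^\cdot\sqrt{g(B+\mathsf z)}\,dW'\Big).$$

A *section* of $F$ is a function $\phi(x,z)=F(\mathsf x+x\mathbb 1_{[t,1]},\mathsf z+z\mathbb 1_{[t,1]})$. Sections of $F_0$ are defined in the same way.

**Lemma A.3.** *Every section of $F_0$ or $F$ satisfies $|\partial_x^j\partial_z^k\phi|\le C_{j,k}\,n^{j/4+k/8}$.*

*Proof.* Since the paths are arbitrary, it suffices to bound derivatives at the origin. Let $R_\ell(s)=1\wedge((s-t)^+/\ell)$.

For $F_0$, take $\ell=n^{-1/2}$. Absorb $xR_\ell$ into $W''$ and $x(\mathbb 1_{[t,1]}-R_\ell)$ into the noise. The likelihood ratio of this Gaussian shift is $\exp(xG-x^2\,\mathbb EG^2/2)$, where $G$ is centered normal with $\mathbb EG^2\le C\sqrt n$. Its $j$th derivative at zero has $L^1$ norm at most $C_jn^{j/4}$.

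For $F$, split the noise into two independent parts of variance $\eta^2/2$. The first part and $W''$ handle the $x$-derivatives as above. It remains to bound the $z$-derivatives of the expectation of a bounded function of the stochastic integral plus the second part.

Take $\ell=n^{-1/4}$, $I=[t,t+\ell]\cap[0,1]$ and $Ta=\sum_ia_i\mathbb 1_{[0,i/n]}$. Absorb $zR_\ell$ into $B$. The likelihood ratio is entire in $z$ and bounded in $L^1$ for complex $|z|\le n^{-1/8}$. Given $B$, what remains is a normal density with covariance

$$\Sigma(z)=\tfrac12\eta^2\,\mathrm{Id}+T^*g\big(B+\mathsf z+z(\mathbb 1_{[t,1]}-R_\ell)\big)T .$$

The function $g$ is holomorphic with bounded derivative on $|\operatorname{Im}z|\le1$. So the real and imaginary parts of $\Sigma(z)-\Sigma(0)$ lie between $\pm C|z|Q$, where $Q=T^*\mathbb 1_IT\preceq\Sigma(0)$. Consequently, $E(z)=\Sigma(0)^{-1/2}(\Sigma(z)-\Sigma(0))\Sigma(0)^{-1/2}$ satisfies

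$$\|E(z)\|_{HS}^2\le C|z|^2\,\|\Sigma(0)^{-1/2}Q\Sigma(0)^{-1/2}\|_{HS}^2\le C|z|^2\operatorname{tr}(\Sigma(0)^{-1}Q).$$

Split $I$ into $\lceil n^{1/4}\rceil$ equal pieces. Projection onto functions that are constant on each piece gives $Q=Q_1+Q_2$ with $Q_1,Q_2\succeq0$. Here $\operatorname{rank}Q_1\le\lceil n^{1/4}\rceil$ and $\operatorname{tr}Q_2\le(n\ell+1)n^{-1/2}$. Thus

$$\operatorname{tr}(\Sigma(0)^{-1}Q)\le\operatorname{rank}Q_1+2\eta^{-2}\operatorname{tr}Q_2\le Cn^{1/4}.$$

On a complex disc $|z|\le\kappa n^{-1/8}$ we therefore have $\|E(z)\|_{HS}\le1/4$. There the normal density extends holomorphically, and the logarithm of its $L^1$ norm is

$$-\tfrac12\operatorname{Re}\operatorname{tr}\log(\mathrm{Id}+E)-\tfrac12\operatorname{tr}\log\operatorname{Re}\big[(\mathrm{Id}+E)^{-1}\big]=O(\|E\|_{HS}^2),$$

because the linear terms cancel. The expectation is thus holomorphic and bounded on this disc. Cauchy's estimates finish the proof. ∎

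We combine Lemma A.3 with Lindeberg's replacement method. Let $\zeta^0,\zeta^1$ start at zero and have independent increments, with generators $\mathcal A_s^0,\mathcal A_s^1$ whose coefficients, jump rates and jump sizes are bounded. Then

$$|\mathbb EF(\zeta^1)-\mathbb EF(\zeta^0)|\le\sup_{s,\phi}\|(\mathcal A_s^1-\mathcal A_s^0)\phi\|_\infty,\tag{6}$$

where $\phi$ runs over all sections. The same holds for $F_0$.

To see this, replace both processes by step functions on the grid of mesh $1/(mn)$, and exchange their increments one at a time. Convolution operators commute, so by Duhamel's formula each exchange costs at most $1/(mn)$ times the right side of (6). Now let $m\to\infty$. The values at the times $i/n$ do not change, and the nondegenerate normal laws defining $F$ converge in total variation. This proves (6).

We now verify the conditions of Lemma A.1 for each of the four exponents. The first suffices for $r\le1$, so we assume $r\ge1$ for the others. We take $d=1$ and an arbitrarily small $\delta>0$.

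**The exponent $1/8$.** Let $N$ have rate one and $v=n^{-1/8-\delta}$. Put $Z=B+\iota vN$ and $X=N+W''+\int\sqrt{g(Z)}\,dW'$. The generators of $(N,\iota vN)$ differ on sections by

$$\phi(x+1,z+v)-\phi(x+1,z)=O(n^{-\delta}).$$

By (6), the total variation distance tends to zero. For $\iota=0$ we have $D=0$. For $\iota=1$ we have $D\ge\kappa v$ with probability bounded away from zero.

**The exponent $(2-r)/8$.** Set $u=n^{-1/4-\delta}$, $v=u^{r/2}$ and $L=n^{-\delta}u^{-r}$. For a large integer $K$, solve a Vandermonde system to obtain weights $\alpha_j=-\alpha_{-j}$, $1\le|j|\le K$, with

$$\sum_j\alpha_jj^k=\mathbb 1\{k=1\},\qquad 0\le k\le2K .$$

Let $(\mathsf x,\mathsf z)$ be a Lévy martingale, independent of $B,W',W''$, with jumps $(iu,jv)$ at rates $L(|\alpha_i\alpha_j|+\iota\alpha_i\alpha_j)$. Its Brownian part has unit variances and covariance $-\iota Luv$. Put $Z=B+\mathsf z$ and $X=\mathsf x+W''+\int\sqrt{g(Z)}\,dW'$. Since $Lu^r=Lv^2=n^{-\delta}$, both models lie in $\mathcal P(r,A_0)$ for large $n$.

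The generators differ by

$$L\Big(\sum_{i,j}\alpha_i\alpha_j\phi(x+iu,z+jv)-uv\,\partial_x\partial_z\phi(x,z)\Big).$$

All Taylor terms of degree at most $2K$ cancel. Since $un^{1/4}$ and $vn^{1/8}$ are at most $n^{-\delta/2}$, Lemma A.3 bounds the remainder by $C_KLn^{-\delta K}$. This tends to zero for large $K$, and so does the total variation distance.

By the symmetry of $|\alpha_i|$, the compensator of $D$ is $\iota Luv\int_0^1(g'(Z_t)+O(v))\,dt$. The martingale part has $L^2$ norm $O(\sqrt L\,uv)$. Hence

$$D/(Luv)=\iota\int_0^1g'(Z_t)\,dt+o_{\mathbb P}(1).$$

Since $\sup|Z|$ is tight, Lemma A.1 applies with $s_n=\kappa Luv=n^{-(2-r)/8-O(\delta)}$.

**The exponent $(2-r)/(7r)$.** Use (2) with $L=\lceil n^{2/7}\rceil$ and one constant function $\varphi_{k,1}$ on each cell. Apply Lemma A.2 to $O=Y$, so that $f_i=\mathbb 1_{[0,i/n]}$ and $\Sigma_0\succeq\eta^2\,\mathrm{Id}$.

The function $\Pi f_i$ is bounded by one and vanishes outside the cell containing $i/n$. Thus entry $(i,j)$ of $T^*\Pi e\Pi T$ is zero unless $i/n$ and $j/n$ lie in the same cell. In that case it is bounded by the integral of $|e|$ over the cell. Since $\mathbb Ee_t^2\le C/L$,

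$$\mathbb E\|T_0^*\Pi e\Pi T_0\|_{HS}^2\le C\eta^{-4}L^2(nL^{-2}+1)^2L^{-5}\le Cn^2L^{-7}\le C .$$

By Proposition 3.1, Lemma A.1 applies with $s_n=\kappa n^{-(2-r)/(7r)}$.

**The exponent $(2-r)^2/(4r)$.** Set $u=n^{-1/4-\delta}$, $a=n^{-\delta}u^{2-r}$ and $L=\lceil n^\delta a^{-2}\rceil$. Use (2) with empty families $(\varphi_{k,j})$. Then $S=(Z_{j/L})_j$, and $M^1$ does not involve $W'$. The maximal increment of $Z$ over a block has $m$th moment at most $C_mL^{-m/2}$. Therefore, for large $m$,

$$\mathbb P(\sup|e|>a)\le C_mL(La^2)^{-m/2}\to0 .$$

Let $\bar e$ be $e$ clipped to $[-a,a]$. Choose $\alpha_1,\dots,\alpha_K$ with $\sum_j\alpha_jj^k=\mathbb 1\{k=2\}$ for $2\le k\le K$. In both models, add to $X$ a compensated jump process $R$ with jumps $ju$ at rates

$$u^{-2}\big(a|\alpha_j|-\bar e_{t-}\alpha_j\big),$$

obtained by thinning an independent Poisson measure. This does not change $D$. Since $au^{r-2}=n^{-\delta}$, both models lie in $\mathcal P(r,A_0)$ for large $n$, after enlarging $A_0$ if necessary.

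Condition on $(Z,M^\iota)$ and suppose that $\sup|e|\le a$. The process $\int s\,dW'+R$ then has independent increments. Compare it with a martingale that has Gaussian variance rate $s_0^2$ and jump rates $u^{-2}a|\alpha_j|$. On sections of $F_0$, the generators differ by

$$e_t\Big(\tfrac12\phi''-u^{-2}\sum_j\alpha_j\big(\phi(\cdot+ju)-\phi-ju\phi'\big)\Big)=O\big(u^{-2}n^{-\delta(K+1)}\big).$$

For large $K$, (6) shows that the replacement changes the law of $Y$ by $o(1)$ in total variation. After the replacement, this law is determined by the law of $(M^\iota,S)$, which does not depend on $\iota$ by Proposition 3.1. Lemma A.1 applies with

$$s_n=\kappa L^{-(2-r)/(2r)}=n^{-(2-r)^2/(4r)-O(\delta)}.$$

Since $\delta$ was arbitrary, Proposition 3.2 follows.

**Restricted statistics.** For Proposition 3.3, use (2) with $d=d_n$ and $L=\lceil n^{1/4}\rceil$. Let $O$ be the given family and $f_\alpha$ its weights, viewed as step functions. On each cell, the restrictions of the $f_\alpha$ span a space of dimension at most $d_n$. Choose $(\varphi_{k,j})_j$ as an orthonormal basis of this space. Then $\Pi T=0$, so Lemma A.2 bounds the divergence by a constant. Proposition 3.1 and Lemma A.1 give the result. ∎

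### A.3 Proof of Corollary 3.4

Choose $\beta'\in(\rho(r),\beta)$ and $n_j=2^{(j+j_0)^2}$ with $j_0$ large. Section A.2 provides a pair of models for sample size $n_j$ such that every randomized estimator errs by at least $n_j^{-\beta'}$, with probability at least $p>0$, in one of them.

For $\iota\in\{0,1\}^{\mathbb N}$, let $(X^j,c^j)$, $j\ge1$, be independent, with component $j$ drawn from member $\iota_j$ of pair $j$. Let $D^j$ be its DLE, and put $X=\sum_j2^{-j}X^j$. Distinct components have no common jumps, so

$$c=\sum_j4^{-j}c^j,\qquad D=\sum_j8^{-j}D^j .$$

Since $\sum_j2^{-jr}<\infty$, all these models lie in one class $\mathcal P(r,A_1(r))$.

Fix $j$ and all bits other than $\iota_j$. Given noisy observations of $X^j$, one can generate noisy observations of $X$: multiply by $2^{-j}$, simulate and add the other components, and add noise of variance $(1-4^{-j})\eta^2$. Hence $8^j(\hat D_{n_j}-\sum_{i\ne j}8^{-i}D^i)$ is a randomized estimator of $D^j$.

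It follows that $\mathbb P_\iota(|\hat D_{n_j}-D|\ge8^{-j}n_j^{-\beta'})$ has average at least $p/2$ over independent fair bits. By the reverse Fatou lemma, its upper limit in $j$ is at least $p/2$ for some $\iota$. Since $8^{-j}n_j^{\beta-\beta'}\to\infty$, tightness fails in this model. ∎

### A.4 Proof of Proposition 3.5

Let $r\in[1,2)$ and $a=u^{2-r}$, with $u=\sqrt h$ as in Section 3.3. We write $\lesssim$ for inequality up to a factor $Cn^{C'\delta}$, where $C'$ is absolute and $C$ is uniform over $\mathcal P(r,A)$. For levels $y\le A$, the definitions and (4) give

$$\tau_y\asymp n^{-1/2}y^{r/4},\qquad \ell_y\asymp\sqrt{\tau_y},\qquad \ell_yy^{-r}\le C .\tag{7}$$

The signal part of $U_k$ is $\int\psi_k\,dX$. Here $0\le\psi_k\le1$ is supported in $I_k\cup I_{k+1}$, and $\psi_{k-1}+\psi_k=1$ on $I_k$. Put $I_k^*=I_{k-1}\cup I_k\cup I_{k+1}$.

Let $J$ be the sum of the jumps of $X$ that exceed $u$ in absolute value. Write

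$$X'=X-J=X_0+X^c+R+\int_0^\cdot b'_s\,ds,$$

where $X^c=\int\sigma\,dW$ and $R$ is the compensated sum of the remaining jumps. Then $|b'|\le Cu^{1-r}$ and $d\langle R\rangle\le Aa\,dt$.

**A good event.** Let $\mathcal H$ be generated by $\mathcal F$ and the noise in subsample $0$. Let $\Omega_n\in\mathcal H$ be the event on which the following hold.

1. For all $k$, and for $y$ equal to $u$ or to any level,
$$\Big|U_k-\sum_s\psi_k(s)\Delta X_s\mathbb 1\{|\Delta X_s|>y\}\Big|\le n^\delta y .$$
2. Each $I_k^*$ contains at most $n^\delta$ jumps of $J$. For each level $y\le A$, there are at most $n^\delta$ price jumps exceeding $y$ in any interval of length $\ell_y$, and at most $n^\delta y^{-r}$ in $[0,1]$.
3. For each bin $I_j$ and level $y\le A$, we have $\sum_{I\subset I_j}\sum_{p=1}^2(\int\psi_I^p\,dX')^2\le n^\delta h$.

To bound its probability, we use Kunita's inequality (see Jacod and Protter, 2012, Lemma 2.1.5). For $m\ge2$, it bounds the $m$th absolute moment of $\iint G\,d(\mu-\nu)$ by $C_m\mathbb E[(\iint G^2d\nu)^{m/2}+\iint|G|^md\nu]$. Together with the Burkholder–Davis–Gundy and Rosenthal inequalities, it shows that the left side in item 1 has $L^m$ norm at most

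$$C_m\big(\sqrt h+hy^{1-r}+(hy^{2-r})^{1/2}+(hy^{m-r})^{1/m}\big)\le C_my .$$

The conditions for levels above $2A$ follow from the one for the first level $y\ge A$.

The counts in item 2 are dominated by Poisson variables. By (7), their means are bounded, or $O(y^{-r})$ for the last count. In item 3, the drift contributes at most $Cha^2$. Burkholder's square function inequality and Kunita's inequality bound the $L^m$ norm of the martingale contribution by $C_mh$.

Markov's inequality with large $m$ and a union bound give $\mathbb P(\Omega_n)\to1$ uniformly. On $\Omega_n$, only the $O(\log n)$ levels $y\le A$ occur in (5).

**Step 1: Known volatility.** Put $\Gamma_k=c_{(k+1)h}-c_{(k-1)h}$. Let $\tilde D$ be (5) with $\hat c^+_{k,y}-\hat c^-_{k,y}$ replaced by $\Gamma_k$. On $\Omega_n$, the quantities

$$U_k\mathbb 1\{|U_k|>n^\delta y_*\}\qquad\text{and}\qquad\sum_s\psi_k(s)\Delta X_s\mathbb 1\{|\Delta X_s|>y_*\}$$

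differ by at most $2n^\delta y_*$. Both vanish unless $I_k\cup I_{k+1}$ contains a jump exceeding $y_*$. This event has probability at most $Chy_*^{-r}$, and $\mathbb E\Gamma_k^2\le Ch$. By Cauchy–Schwarz, exchanging the two quantities in $\tilde D$ has expected cost $\lesssim y_*^{1-r/2}$.

Next replace $\Gamma_k$ by $\Delta c_s$ at each jump time $s$. Apply the compensation formula to the term $c_{s-}-c_{(k-1)h}$, and condition at the jump time for the term $c_{(k+1)h}-c_s$. The expected cost is at most $Cy_*^{1-r}\sqrt h\le Cy_*^{2-r}$.

By Cauchy–Schwarz again, the jumps of size at most $y_*$ contribute at most $Cy_*^{1-r/2}$ to $D$ in $L^1$. Those near the ends of $[0,1]$ contribute at most $Cn^{-1/5}$. Hence

$$\mathbb E\big[|\tilde D-D|\,\mathbb 1_{\Omega_n}\big]\lesssim y_*^{1-r/2}=n^{-\rho(r)}.\tag{8}$$

**Step 2: Errors driven by the efficient price.** Fix a level $y\le A$ and drop it from the notation. Put

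$$Q_j(X)=\sum_{I\subset I_j}\kappa_I^{-1}\int\psi_I^1\,dX\int\psi_I^2\,dX .$$

Since the three noise subsamples are independent,

$$\tilde c_k^\pm:=\mathbb E[\hat c_k^\pm\mid\mathcal H]=\ell^{-1}\sum_{j\in\Lambda_k^\pm}\chi_jQ_j(X).$$

Let $N_j$ count the jumps of $J$ in $I_j^*$, and let $\Theta_j=\sum_{s\ne s'\in I_j^*}|\Delta J_s\Delta J_{s'}|$. The compensation formula gives

$$\mathbb E[N_j\mid\mathcal F_{(j-2)h}]\le Ca,\qquad \mathbb E[\Theta_j\mid\mathcal F_{(j-2)h}]\le C(hu^{1-r})^2=Cha^2 .\tag{9}$$

On $\Omega_n$, if $\chi_j=1$ and $s\in I_j$, then item 1 yields

$$|\Delta J_s|\le4n^\delta u+\sum_{s'\in I_j^*,\,s'\ne s}|\Delta J_{s'}| .$$

Multiply by $|\Delta J_s|$, use $4n^\delta ux\le x^2/2+8n^{2\delta}h$, and sum over the jump times. This gives

$$\chi_j\Big(\sum_{s\in I_j}|\Delta J_s|\Big)^2\lesssim hN_j+\Theta_j .\tag{10}$$

If $N_j=0$, then $\chi_j=1$ and $Q_j(X)=Q_j(X')$. Otherwise we use item 3 and (10). In both cases, $|\chi_jQ_j(X)-Q_j(X')|\lesssim hN_j+\Theta_j$. So on $\Omega_n$ we have $|\tilde c_k^\pm-c_{(k\pm1)h}|\lesssim\Xi_k^\pm$, where

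$$\Xi_k^\pm=\Big|\ell^{-1}\sum_{j\in\Lambda_k^\pm}Q_j(X')-c_{(k\pm1)h}\Big|+\ell^{-1}\sum_{j\in\Lambda_k^\pm}(hN_j+\Theta_j).$$

Expand each product in $Q_j(X')$ according to the decomposition of $X'$.

- The terms $X^c\times X^c$ and $X^c\times R$ add up to $\int\psi_I^1\psi_I^2c\,dt$ plus a martingale difference. By Itô's product formula, its conditional variance is $O(\tau^2)$.
- The terms $R\times R$, and all terms involving the drift, have conditional absolute mean $O(a\tau)$. Here we use $\sqrt\tau\,u^{1-r}\le a$.
- The weights $\ell^{-1}\kappa_I^{-1}\psi_I^1\psi_I^2$ form a probability density on the window. The resulting average of $c$ differs from $c_{(k\pm1)h}$ by $O(\sqrt\ell)$ in conditional $L^1$.

Together with (9), this bounds both $\mathbb E\Xi_k^-$ and $\mathbb E[\Xi_k^+\mid\mathcal F_{(k+1)h}]$ by

$$C\big(\sqrt{\tau/\ell}+\sqrt\ell+a\big)\le C(\tau^{1/4}+a).$$

On $\Omega_n$, an index $k$ can have level $y$ only if $I_k\cup I_{k+1}$ contains a jump exceeding $y$. This event lies in $\mathcal F_{(k+1)h}$ and has probability at most $Chy^{-r}$ given $\mathcal F_{(k-1)h}$. The variable $\Xi_k^-$ is $\mathcal F_{(k-1)h}$-measurable. Replacing $\Gamma_k$ by $\tilde c_k^+-\tilde c_k^-$ at level $y$ therefore has expected cost, on $\Omega_n$,

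$$\lesssim y^{1-r}(\tau^{1/4}+a).\tag{11}$$

**Step 3: Errors driven by the noise.** Given $\mathcal H$, the products $V^1(I)V^2(I)$ are independent across the cells of a fixed level. The noise in each factor has variance $O(1/(n\tau))$. By items 2 and 3, (10) and $n\tau^2\le1$, we have on $\Omega_n$

$$\operatorname{Var}\Big(\chi_j\sum_{I\subset I_j}\frac{V^1(I)V^2(I)}{\kappa_I}\Bigm|\mathcal H\Big)\lesssim\frac h{n^2\tau^3}+\frac{\Theta_j}{n\tau}.$$

The level-$y$ part of (5) is a linear combination of these bin sums with $\mathcal H$-measurable coefficients. By item 2, each coefficient is $\lesssim y/\ell$ in absolute value, and the number of nonzero coefficients is $\lesssim y^{-r}\ell/h$. Using (7), its conditional variance is

$$\lesssim\frac{y^{2-r}}{\ell n^2\tau^3}+\frac{y^2}{\ell^2n\tau}\sum_j\Theta_j\ \lesssim\ y^{2-2r}\tau^{1/2}+\sum_j\Theta_j .$$

By (9), $\sum_j\mathbb E\Theta_j\le Ca^2$. Replacing $\tilde c$ by $\hat c$ thus also has expected cost bounded as in (11).

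**Step 4: Summing over levels.** The quantity $y^{1-r}\tau_y^{1/4}$ is of order $n^{-1/8}y^{1-15r/16}$, which is monotone in $y$. At $y=A$ it is $O(n^{-1/8})$. At $y=y_*$ it equals

$$y_*^{1-r/2}\,n^{-1/8}y_*^{-7r/16}\le y_*^{1-r/2},$$

because $y_*\ge n^{-2/(7r)}$. Also $y^{1-r}a\le y_*^{1-r/2}$, because $a\le n^{-(2-r)/4}\le y_*^{r/2}$. Summing over the levels and adding (8), we obtain

$$\mathbb E\big[|\hat D_n-D|\,\mathbb 1_{\Omega_n}\big]\lesssim n^{-\rho(r)}.$$

For sufficiently small $\delta$, Markov's inequality completes the proof. ∎

## References

Aït-Sahalia, Y., Fan, J., Laeven, R.J.A., Wang, C.D. and Yang, X. (2017) *Estimation of the continuous and discontinuous leverage effects*, Journal of the American Statistical Association 112 (520), 1744–1758.

Bibinger, M., Neely, C. and Winkelmann, L. (2017) *Estimation of the discontinuous leverage effect: Evidence from the NASDAQ order book*, arXiv:1704.06537.

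Bibinger, M. and Winkelmann, L. (2016) *Common price and volatility jumps in noisy high-frequency data*, arXiv:1407.4376.

Burke, P.J. (1956) *The output of a queuing system*, Operations Research 4, 699–704.

Gyöngy, I. (1986) *Mimicking the one-dimensional marginal distributions of processes having an Itô differential*, Probability Theory and Related Fields 71, 501–516.

Hoffmann, M. (2002) *Rate of convergence for parametric estimation in a stochastic volatility model*, Stochastic Processes and their Applications 97, 147–170.

Jacod, J., Li, Y., Mykland, P.A., Podolskij, M. and Vetter, M. (2009) *Microstructure noise in the continuous case: The pre-averaging approach*, Stochastic Processes and their Applications 119, 2249–2276.

Jacod, J. and Protter, P. (2012) *Discretization of processes*, Springer.

Jacod, J. and Reiß, M. (2014) *A remark on the rates of convergence for integrated volatility estimation in the presence of jumps*, Annals of Statistics 42, 1131–1144.

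Jacod, J. and Todorov, V. (2010) *Do price and volatility jump together?*, Annals of Applied Probability 20, 1425–1469.

Liu, Y. (2026) *Volatility of volatility and leverage under infinite-variation jumps: A square-root law*, arXiv:2612.00542.

Mancini, C. (2009) *Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps*, Scandinavian Journal of Statistics 36, 270–296.

Munk, A. and Schmidt-Hieber, J. (2010) *Lower bounds for volatility estimation in microstructure noise models*, arXiv:1002.3045.
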